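# A short proof that smoothing splines with discontinuities can be computed in quadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cubic smoothing splines with discontinuities (CSSD) estimate a piecewise smooth signal together with its jump locations. Storath and Weinmann proved that the underlying non-convex problem can be solved exactly in quadratic time and linear memory, for arbitrary data sites. We give a shorter, self-contained proof. Completing a square expresses the energy of each segment through a principal submatrix of one fixed pentadiagonal matrix. These submatrices are nested, so a single Gaussian elimination yields the energies of all segments with a given left end. No result from spline theory is assumed. The same formula gives a brief proof that the estimate is unique for almost all data.

## 1 Introduction

Suppose that a signal is observed at sites $x_1<\dots<x_N$, with measured values $y_j$ and noise levels $\delta_j>0$. For a parameter $p\in(0,1)$, the cubic smoothing spline on an interval $I$ minimizes

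$$
L_I(f)=p\sum_{j:\,x_j\in I}\Big(\frac{y_j-f(x_j)}{\delta_j}\Big)^2+(1-p)\int_I f''(t)^2\,dt \tag{1}
$$

over $f\in C^2(I)$. If the signal jumps at unknown locations, one may cut the domain and pay a price $\gamma>0$ for each cut. This leads to the problem

$$
\min_{f,J}\ \sum_{I} L_I(f)+\gamma|J|. \tag{2}
$$

Here $J$ is a finite subset of $[x_1,x_N]$ containing no data site, $I$ runs through the components of $[x_1,x_N]\setminus J$, and $f$ is $C^2$ on each component. Storath and Weinmann (2024) call a minimizing $f$ a *cubic smoothing spline with discontinuities* (CSSD). Their main theorem (Theorem 4 of the arXiv version) states that their algorithm finds a global minimizer of (2) in $O(N^2)$ time and $O(N)$ memory.

Choosing the cuts is a standard application of dynamic programming. The difficulty is to supply the minimum of (1) for quadratically many intervals at constant cost each. The purpose of this paper is to simplify that step.

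### 1.1 Prior and related work

Problem (2) is the weak rod model of Blake and Zisserman (1987) without creases. The dynamic program for such partitioning problems is described by Jackson et al. (2005) and Friedrich et al. (2008). Bai and Perron (2003) combine dynamic programming with recursively updated residual sums of squares in linear regression. The pruning rules PELT and FPVI are due to Killick et al. (2012) and to Storath and Weinmann (2014), respectively.

The closest work is that of Storath and Weinmann (2024), which extends a solver of Storath et al. (2019) for a discretized penalty on equidistant sites. Starting from the classical description of smoothing splines, they take a value and a slope at each site as unknowns. They compute and factor a $4\times4$ roughness matrix for each gap. A minimality theorem of Schoenberg shows that the resulting relaxation from $C^2$ to $C^1$ is exact. They then update a QR decomposition by Givens rotations, and recover the final curve by a separate method, that of Reinsch (1967).

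Another route to recursive spline computations is stochastic (Weinert and Kailath, 1974; Wahba, 1978; Wecker and Ansley, 1983). It requires the identification of the spline with a conditional expectation, the Kalman recursions, and a treatment of the diffuse initial state. Pelagatti et al. (2026) use both this route and the value-slope parametrization for a different model of jumps, in which the gaps between sites are stretched.

Our ingredients are classical. The pentadiagonal system below is that of Reinsch (1967). Lemma 1 is a version of the known description of smoothing splines by orthogonal projection; see Anselone and Laurent (1968) and de Boor (2001). Evaluating a quadratic form by factoring a band matrix is familiar from time series likelihoods (Ansley, 1979).

### 1.2 Contribution

Storath and Weinmann set Reinsch's method aside for computing the energies, since solving one system per segment takes cubic time overall. Our observation is that separate solves are unnecessary. The Reinsch matrices of the segments with a common left end are leading submatrices of one another, and their energies appear as partial sums during one forward elimination.

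Apart from the standard dynamic program, the proof thus has two steps: *(i)* complete a square (Lemma 1), and *(ii)* eliminate one scalar unknown at a time (Lemma 2). Existence and regularity of the spline come out of the first step. The argument needs no slope variables, relaxation lemma, orthogonal transformations or stochastic model, and one linear system gives both the energies and the curve.

The result, Theorem 3, has the hypotheses and bounds of the original theorem. We also show that it holds with both pruning rules and with the original Givens update, so that it covers the algorithm of Storath and Weinmann as they state it. Theorem 4 recovers their uniqueness theorem. All proofs are in the appendix.

## 2 Computation of a CSSD from one band matrix, and uniqueness

### 2.1 Reformulation of the spline energies

We assume $N\ge3$, since otherwise a line through the data solves (2). Put

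$$
d_j=x_{j+1}-x_j,\qquad w_j=\delta_j^2/p,\qquad W=\operatorname{diag}(w_1,\dots,w_N),\qquad \lambda=1-p .
$$

Let $\Delta$ be the matrix that records the changes of slope of a vector $v\in\mathbb R^N$:

$$
(\Delta v)_i=\frac{v_{i+1}-v_i}{d_i}-\frac{v_i-v_{i-1}}{d_{i-1}},\qquad 1<i<N .
$$

For $1<i<N$, let $\varphi_i$ be the piecewise linear hat function with support $[x_{i-1},x_{i+1}]$ and peak $\varphi_i(x_i)=1$. With $G_{ik}=\int\varphi_i\varphi_k$, define

$$
M=\Delta W\Delta^T+\lambda^{-1}G,\qquad b=\Delta y. \tag{3}
$$

The hat functions are linearly independent, so $G$ and hence $M$ are positive definite. The matrix $G$ is tridiagonal, with $G_{ii}=(d_{i-1}+d_i)/3$ and $G_{i,i+1}=d_i/6$. Row $i$ of $\Delta$ is supported on $\{i-1,i,i+1\}$. Therefore $M_{ik}=0$ for $|i-k|>2$, and $M$ and $b$ can be formed in $O(N)$ operations.

We call $\{l:r\}=\{l,\dots,r\}$ a *segment* and $S=\{i: l<i<r\}$ its *interior*. We write $M_S$ and $b_S$ for the restrictions of $M$ and $b$ to the indices in $S$.

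**Lemma 1.** *Let $I$ be an interval containing exactly the sites $x_l,\dots,x_r$, and let $S$ be the interior of $\{l:r\}$. Define $c$ by $M_Sc_S=b_S$ and $c_i=0$ for $i\notin S$. Then $L_I$ attains its minimum on $C^2(I)$, with value*

$$
\mathcal E_{l:r}=b_S^T\,M_S^{-1}\,b_S \tag{4}
$$

*(zero if $S$ is empty). A function $f\in C^2(I)$ is a minimizer if and only if*

$$
f(x_j)=y_j-(W\Delta^Tc)_j\quad(l\le j\le r),\qquad f''=\lambda^{-1}\sum_{i\in S}c_i\varphi_i . \tag{5}
$$

See Appendix A.1.1 for the proof.

For $r>l$, the conditions (5) determine $f$. Between adjacent sites it is the cubic with the prescribed values and second derivatives at both ends, and outside $[x_l,x_r]$ it continues along its tangents. For $r=l$ we may take $f$ constant.

### 2.2 Reduction to a partitioning problem

For a partition $\mathcal P$ of $\{1:r\}$ into segments, define the cost

$$
C(\mathcal P)=\sum_{\{s:t\}\in\mathcal P}\mathcal E_{s:t}+\gamma\,(|\mathcal P|-1).
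$$

Any pair $(f,J)$ in (2) groups the sites into a partition $\mathcal P$ of $\{1:N\}$ with $|\mathcal P|\le|J|+1$. By Lemma 1, the value of $(f,J)$ is at least $C(\mathcal P)$. Conversely, the value $C(\mathcal P)$ is attained by cutting halfway between neighbouring segments and using (5) on each piece. It therefore suffices to minimize $C$.

Let $F_r$ be the least cost of a partition of $\{1:r\}$, and let $F_0=-\gamma$. Splitting off the last segment gives the Bellman equation

$$
F_r=\min_{1\le l\le r}\ \big(F_{l-1}+\gamma+\mathcal E_{l:r}\big). \tag{6}
$$

### 2.3 Computation of the spline energies by elimination

Fix $l$. Segments with one or two sites have energy zero. For the longer ones, let $(A,a)$ be a working copy of $(M,b)$ on the indices $l+1,\dots,N-1$. For $i=l+1,\dots,N-1$ in turn, set

$$
\mathcal E_{l:i+1}=\mathcal E_{l:i}+\frac{a_i^2}{A_{ii}},\qquad
a_j\leftarrow a_j-\frac{A_{ji}\,a_i}{A_{ii}},\qquad
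A_{jk}\leftarrow A_{jk}-\frac{A_{ji}A_{ik}}{A_{ii}}, \tag{7}
$$

where $j,k\in\{i+1,i+2\}$ and $j,k<N$. This is Gaussian elimination with a running sum. We call it *run $l$*, and we call (7) its *step $i$*.

**Lemma 2.** *The pivots $A_{ii}$ in (7) are positive, and the computed numbers $\mathcal E_{l:r}$ are the energies (4). Given $M$ and $b$, a run needs $O(1)$ memory, and $O(1)$ operations to start or to perform a step.*

See Appendix A.1.2 for the proof.

As an illustration, take $x=(0,1,2,3)$, $y=(0,0,1,1)$, $\delta_j=1$ and $p=\frac12$. Then

$$
M=\frac13\begin{pmatrix}40&-23\\-23&40\end{pmatrix},\qquad b=\begin{pmatrix}1\\-1\end{pmatrix}.
$$

Run 1 gives $\mathcal E_{1:3}=\frac3{40}$ and $\mathcal E_{1:4}=\frac3{40}+\frac{17}{840}=\frac2{21}$. A single cut in the middle has total cost $\gamma$, so it is optimal exactly when $\gamma\le\frac2{21}$.

### 2.4 Compatibility with pruning and with the Givens update

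The rules PELT and FPVI skip candidates $l$ in (6). Appendix A.2 recalls them and shows that they preserve the minimum and the constant cost per candidate. Appendix A.3 deduces from the proof of Lemma 1 that the Givens update of Storath and Weinmann produces the same energies as (7). The basic algorithm below needs neither of these facts.

### 2.5 Complete algorithm and its complexity

The algorithm has three stages.

1. Form $M$ and $b$.
2. For $r=1,\dots,N$: start run $r$, and perform step $r-1$ in every run $l\le r-2$. Evaluate (6), and store $F_r$ and a minimizing index $Z_r$.
3. Starting with $r=N$, output the segment $\{Z_r:r\}$ and replace $r$ by $Z_r-1$, until $r=0$. Cut halfway between neighbouring segments, and define $f$ on each piece by (5).

As in the original theorem, we count operations on real numbers and stored real numbers.

**Theorem 3.** *For all sites $x_1<\dots<x_N$, data $y\in\mathbb R^N$, weights $\delta_j>0$ and parameters $p\in(0,1)$, $\gamma>0$, this algorithm returns a global minimizer of (2) in $O(N^2)$ time and $O(N)$ memory. The same holds with PELT or FPVI pruning, and with the Givens update in place of (7).*

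See Appendix A.1.3 for the proof.

*Remark.* For data $y_j\in\mathbb R^D$ with a common jump set, the energies of the components add up. All components share the matrix $M$. In (7), $a_i$ becomes a vector and $a_i^2$ becomes $\|a_i\|^2$, so the bounds are $O(DN^2)$ and $O(DN)$.

### 2.6 Uniqueness for almost all data

A cut can be moved between two adjacent sites without changing the optimal value, so uniqueness can only concern the segments and the fit on them. Formula (4) shows that the cost of a partition, as a function of $y$, determines the interiors of its segments. This gives the uniqueness theorem of Storath and Weinmann (2024).

**Theorem 4.** *Fix the sites, weights and parameters. For Lebesgue almost every $y\in\mathbb R^N$, all minimizers of (2) have the same values $f(x_1),\dots,f(x_N)$ and the same segments with at least three sites. They also agree on $[x_l,x_r]$ for each such segment $\{l:r\}$. In particular, for these $y$, an optimal partition whose segments all have at least three sites is the only optimal partition.*

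See Appendix A.1.4 for the proof. Its strategy, comparing the costs of two partitions as polynomials in $y$, is the one used by Storath et al. (2019, Theorem 5) for the discretized model.

## 3 Conclusion and outlook

The quadratic time bound for the CSSD problem follows from the identity (4) and Gaussian elimination on a band matrix. The same identity gives uniqueness for almost all data.

Our results concern exact arithmetic. Systems built from divided differences can be badly conditioned on very uneven sites (see Liu and McDonald, 2026), and we make no claim that (7) is as accurate as the Givens update in floating point. A comparison of their rounding errors remains to be done.

## A Appendix

### A.1 Proofs

#### A.1.1 Proof of Lemma 1

We apply $\Delta$ to a function through its values at the sites. For $i\in S$, only the sites $x_l,\dots,x_r$ enter, and integration by parts gives

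$$
\int_I\varphi_i f''=-\int_I\varphi_i'f'=(\Delta f)_i . \tag{8}
$$

Put $e=W\Delta^Tc$ and $u=\lambda^{-1}\sum_{i\in S}c_i\varphi_i$. These vanish outside $\{l:r\}$ and $[x_l,x_r]$, respectively. By (8) and (3),

$$
\sum_{j=l}^r\frac{e_j\,(y_j-f(x_j))}{w_j}+\lambda\int_I uf''
=\sum_{i\in S}c_i\big(b_i-(\Delta f)_i\big)+\sum_{i\in S}c_i(\Delta f)_i=c^Tb,
$$

$$
\sum_{j=l}^r\frac{e_j^2}{w_j}+\lambda\int_I u^2=c^TMc=c^Tb .
$$

Expanding the squares below and inserting these two identities gives

$$
L_I(f)=c^Tb+\sum_{j=l}^r\frac{(y_j-f(x_j)-e_j)^2}{w_j}+\lambda\int_I(f''-u)^2 . \tag{9}
$$

Hence $L_I(f)\ge c^Tb=b_S^TM_S^{-1}b_S$, with equality exactly when (5) holds.

It remains to find a function satisfying (5). Since $u$ is continuous, there is $g\in C^2(I)$ with $g''=u$. By (8), $(\Delta g)_i=\lambda^{-1}(Gc)_i$ for $i\in S$, so

$$
\big(\Delta(y-e-g)\big)_i=(b-Mc)_i=0\qquad(i\in S).
$$

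Thus the points $(x_j,\ y_j-e_j-g(x_j))$, $l\le j\le r$, lie on a line. Adding this line to $g$ gives a solution of (5). ∎

#### A.1.2 Proof of Lemma 2

Consider any symmetric positive definite system, with its first unknown split off:

$$
\begin{pmatrix}\mu&v^T\\ v&B\end{pmatrix}\begin{pmatrix}t\\ z\end{pmatrix}=\begin{pmatrix}\alpha\\ h\end{pmatrix}.
$$

Eliminating $t=(\alpha-v^Tz)/\mu$ leaves $\tilde Bz=\tilde h$, where $\tilde B=B-vv^T/\mu$ and $\tilde h=h-\alpha v/\mu$. The matrix $\tilde B$ is positive definite, because $\xi^T\tilde B\xi$ is the value of the original quadratic form at $(-v^T\xi/\mu,\ \xi)$. Moreover,

$$
\alpha t+h^Tz=\frac{\alpha^2}{\mu}+\tilde h^Tz .
$$

By induction, all pivots $\mu$ are positive, and the inner product of the right-hand side with the solution is the sum of the terms $\alpha^2/\mu$ over all elimination steps.

Apply this to $M_Sc_S=b_S$ with $S=\{l+1,\dots,r-1\}$. In a pentadiagonal system, eliminating index $i$ changes only entries whose indices lie in $\{i+1,i+2\}$, so the system stays pentadiagonal. The updates are therefore those of (7), restricted to indices below $r$. In (7), entries with indices below $r$ are computed only from other such entries, so the restriction does not affect them. Consequently

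$$
b_S^TM_S^{-1}b_S=\sum_{i=l+1}^{r-1}\frac{a_i^2}{A_{ii}}
$$

for every $r$, with $a_i$ and $A_{ii}$ taken at step $i$ of run $l$.

From step $i$ on, the run uses only entries with indices at least $i$. At the start of that step, these agree with $M$ and $b$ except for $A_{ii}$, $A_{i,i+1}=A_{i+1,i}$, $A_{i+1,i+1}$, $a_i$ and $a_{i+1}$. So no copy has to be made: it suffices to store these five numbers and the current energy. Each step evaluates a bounded number of scalar formulas. ∎

#### A.1.3 Proof of Theorem 3

By Lemma 2, all $\mathcal E_{l:r}$ with $l\le r$ are available when stage 2 evaluates (6). Hence the values $F_r$ are correct, and following the indices $Z_r$ gives a partition of cost $F_N$. By Section 2.2, stage 3 turns it into a global minimizer of (2).

Stage 1 takes $O(N)$ operations. Stage 2 takes $O(r)$ operations for each $r$, hence $O(N^2)$ in total. In stage 3, elimination and back substitution solve each band system $M_Sc_S=b_S$ in time and memory proportional to the length of the segment. Each cubic piece is then read off from (5) in $O(1)$ operations, so this stage costs $O(N)$. The memory holds the band of $M$, the vectors $b$, $F$ and $Z$, at most $N$ runs of constant size, and the output. This is $O(N)$.

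The variants are justified in A.2 and A.3. ∎

#### A.1.4 Proof of Theorem 4

Let $S(\mathcal P)$ be the union of the interiors of the segments of $\mathcal P$. By (4), $C(\mathcal P)$ is a constant plus a quadratic form in $y$. This form vanishes exactly when $\Delta y$ vanishes on $S(\mathcal P)$.

Suppose that $i$ belongs to exactly one of $S(\mathcal P)$ and $S(\mathcal P')$. For $y_j=\max(x_j-x_i,0)$, the vector $\Delta y$ is the $i$-th unit vector, so exactly one of the two forms vanishes. Hence $C(\mathcal P)-C(\mathcal P')$ is a nonzero polynomial in $y$, and its zero set has measure zero. There are finitely many pairs of partitions. So, for almost every $y$, all optimal partitions have the same set $S(\mathcal P)$.

The maximal blocks of consecutive integers in $S(\mathcal P)$ are the interiors of the segments with at least three sites. These segments are therefore common to all optimal partitions. By Section 2.2, a minimizer of (2) induces an optimal partition and minimizes $L_I$ on each piece. On a segment $\{l:r\}$ with at least three sites, (5) determines $f$ on $[x_l,x_r]$. Every other site lies in a segment with empty interior, where (5) gives $f(x_j)=y_j$. ∎

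### A.2 Compatibility with pruning

Cutting a minimizer for $\{l:t\}$ between $x_r$ and $x_{r+1}$ shows that

$$
\mathcal E_{l:t}\ge\mathcal E_{l:r}+\mathcal E_{r+1:t}\qquad(l\le r<t). \tag{10}
$$

As energies are nonnegative, enlarging a segment never lowers its energy.

*PELT* discards the candidate $l$ permanently once $F_{l-1}+\mathcal E_{l:r}>F_r$. In that case, (10) and (6) give, for every $t>r$,

$$
F_{l-1}+\gamma+\mathcal E_{l:t}>F_r+\gamma+\mathcal E_{r+1:t}\ge F_t .
$$

So $l$ is never optimal again, and run $l$ can be stopped.

*FPVI* first evaluates the candidate $l=1$ for the given $r$. It then scans the other candidates in decreasing order, and stops once $\gamma+\mathcal E_{l:r}$ is at least the best value found. For $2\le l'\le l$ we have $F_{l'-1}\ge0$ and $\mathcal E_{l':r}\ge\mathcal E_{l:r}$, so no skipped candidate is better. The energies $\mathcal E_{1:r}$ come from run 1. The energies for fixed $r$ and decreasing $l$ come from one run on the reflected data, since the substitution $t\mapsto-t$ preserves (1).

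Storath and Weinmann also omit the candidate $l=r$ when $r\ge2$. Deleting the last site from a partition does not raise its cost, so $F_{r-2}\le F_{r-1}$. Since $\mathcal E_{r-1:r}=\mathcal E_{r:r}=0$, the candidate $r-1$ is optimal whenever $r$ is.

In each case an optimal candidate survives, each examined candidate costs $O(1)$ operations, and the memory remains $O(N)$.

### A.3 Compatibility with the Givens update

For $r>l$, Storath and Weinmann use unknowns $(f_j,f_j')$, $l\le j\le r$. They minimize the sum of squares of one row for each site and two rows for each gap, namely

$$
\frac{f_j-y_j}{\sqrt{w_j}},\qquad
\sqrt{\frac{\lambda}{d_j}}\,\big(f_j'-f_{j+1}'\big),\qquad
\sqrt{\frac{3\lambda}{d_j}}\,\Big(f_j'+f_{j+1}'-2\,\frac{f_{j+1}-f_j}{d_j}\Big).
$$

Let $H$ be the $C^1$ piecewise cubic on $I=[x_l,x_r]$ with values $f_j$ and slopes $f_j'$. On a gap with midpoint $m_j$, the functions $-d_j^{-1/2}$ and $(12/d_j^3)^{1/2}(t-m_j)$ form an orthonormal basis of the affine functions. Integration by parts shows that the two gap rows are the coefficients of $\sqrt\lambda\,H''$ in this basis. So the sum of squares equals $L_I(H)$.

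Identity (8), and hence (9), also holds for $H$, because $H'$ is continuous and piecewise $C^1$. Thus $L_I(H)\ge\mathcal E_{l:r}$. Equality is attained, since the function (5) is itself a $C^1$ piecewise cubic. The least squares minimum is therefore $\mathcal E_{l:r}$.

The system has full column rank: for $y=0$, all rows vanish only if $H$ is affine and zero at two sites. Orthogonal triangularization therefore leaves an invertible triangular system together with constant rows, whose squares sum to $\mathcal E_{l:r}$. For $r=l+1$ there are four rows and four unknowns, so the start costs $O(1)$.

Adding site $r+1$ adds three rows, which involve only the four unknowns at sites $r$ and $r+1$. The last two triangular rows involve only the unknowns at site $r$. A bounded number of Givens rotations on these five rows restores triangular form and leaves one new constant row. Its square is $\mathcal E_{l:r+1}-\mathcal E_{l:r}$, and only the last two triangular rows are needed for the next step. This is the update of Storath and Weinmann. It yields the same energies as (7) with $O(1)$ memory and $O(1)$ operations per step, which is all that stage 2 and A.2 require.
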